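# Exact Grokking Profiles for Egalitarian Gradient Descent: Step-Size Decay Shortens the Plateau from $\varepsilon^{-1}$ to $\varepsilon^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A model groks when its test error stays high long after it has fitted the training set, and then falls. Saheb Pasand and Dohmatob (2026) computed this curve for vanilla gradient descent (GD) on a two-dimensional problem with condition number $1/\varepsilon$, and proposed egalitarian gradient descent (EGD) as a remedy. We extend their theorem to EGD itself, in any fixed dimension and with $n\gg1/\varepsilon$ samples. The plateau turns out to depend on the step-size schedule. It has length of order $1/\varepsilon$ for a constant step and $\varepsilon^{-1/2}$ for linear decay. Suitable convex schedules shorten it to $\varepsilon^{-1/3}$. We obtain the limiting test-error curve in each case, and matching lower bounds for constant, linear and quadratic schedules. With several outputs and a constant step, EGD can stay on the plateau forever.

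## 1 Introduction

Grokking is a long delay between fitting and generalizing (Power et al., 2022). Saheb Pasand and Dohmatob (2026), henceforth SD, attribute it to ill-conditioned gradients. Their Theorem 1 and Corollary 1 give the test error of GD with one fast and one slow feature, and a plateau of order $1/\varepsilon$. They then propose EGD, which replaces a gradient matrix by its polar factor.

Their theorem does not cover that update. The accelerated scheme in their Section 3.2 multiplies the gradient by the inverse covariance matrix, which is a different algorithm. We determine what the polar update does on their problem.

**Contributions.**

- *Exact profiles.* In any dimension, GD and EGD follow one explicit test-error curve, run on different clocks. With a constant step, EGD gains only a constant factor, which we compute (Theorem 1).
- *Provable acceleration.* For a smooth decreasing schedule of length $K$, we find the clock of EGD at $K\asymp\varepsilon^{-1/2}$ and throughout $\varepsilon^{-1/3}\ll K\ll\varepsilon^{-1/2}$ (Theorem 2). The critical exponents for constant, linear and quadratic schedules are $1$, $1/2$ and $1/3$, the last for a large enough peak step (Corollary 1).
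- *An infinite plateau.* With at least as many outputs as features, constant-step EGD can keep a test error near $100\%$ forever, from initializations where GD groks (Theorem 3).

## 2 Related Work

**Solvable Models of Grokking.** Xu et al. (2026) prove grokking in ridge regression, and Gning and Dohmatob (2026) obtain plateau lengths in a bilinear model. Like the theorem of SD, these results concern gradient descent or gradient flow.

**Polar Updates on Quadratics.** EGD is the momentum-free form of Muon (Jordan et al., 2024). Ma et al. (2026) prove condition-number-free rates in problems where its dynamics reduce to scalar sequences. Shulgin et al. (2026) study its progress under exact line search. Gonon et al. (2026) show that constant steps confine it to a lattice on isotropic quadratics, and we reuse this idea for one lower bound. Jawanpuria et al. (2026) extend non-convergence to all Hessians, with an error floor of the order of the step size. The error that persists in Theorem 3 is of the order of the initialization.

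**Normalized Gradient Descent.** With one output, EGD is normalized GD. Arora et al. (2022) prove that constant-step normalized GD on a quadratic approaches a two-cycle along the top eigenvector. This is the mechanism behind Theorem 1(B). Takezawa and Gorbunov (2026) give worst-case last-iterate rates under linear decay. We know of no earlier version of Theorem 2.

**Greedy Signed Sums.** Greedy signs for a slowly decreasing sequence follow Thue–Morse patterns and cancel successive finite differences (Cooper and Dutle, 2013; Bettin et al., 2020). Our fast coordinate begins with the first levels of that pattern. What we add is its interaction with the slow coordinates, which stops the pattern and produces the exponent $1/3$.

**Designed Step Sizes.** Non-monotone steps tuned to the scales of the spectrum can be much faster still (Kelner et al., 2022). Our exponents describe ordinary decreasing schedules, and are not lower bounds over all schedules.

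## 3 Warm-up: The Toy Problem in Any Dimension

**Data Distribution.** Fix $d\ge2$, a positive definite matrix $B$ of size $d-1$, a margin $s\ge0$, and $v=(1,\bar v)$ with $\bar v\ne0$. Let $z=(z^{(1)},\sqrt\varepsilon\,\xi)$, where $z^{(1)}\sim N(0,1)$ and $\xi\sim N(0,B)$ are independent. The label is $\operatorname{sign}z^{(1)}$. Training points are conditioned on $|z^{(1)}|\ge s$, and test points on $z^{(1)}v^\top z\le0$. SD take $d=2$, $B=1$ and $\bar v=\tan\theta$.

Let $m_1,m_2$ be the first two moments of $|z^{(1)}|$ under the training law, and put $\mu_*=m_1/m_2$.

**Model.** The classifier $\operatorname{sign}(w^\top x)$ has test error $E(w)$. It is trained on $\ell(w)=\frac1{2n}\sum_i(w^\top x_i-y_i)^2$ by
$$w(k+1)=w(k)-\eta_k^{\rm eff}\,\nabla\ell(w(k)),\qquad \eta_k^{\rm eff}=\begin{cases}\eta&\text{(GD)},\\ \eta_k/|\nabla\ell(w(k))|&\text{(EGD)}.\end{cases}$$
The second line is the polar update, because the gradient matrix has a single row.

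Write $w(k)=(\mu_k,\nu_k)\in\mathbb R\times\mathbb R^{d-1}$. The initial slow weight $\nu_0\neq0$ is fixed. The initial fast weight $\mu_0$ is independent of the data and has a density supported in $[\mu_*-A,\mu_*+A]$, for some $A<\infty$. **All limits are taken as $\varepsilon\to0$ and $n\varepsilon\to\infty$.**

### 3.1 The Curve and the Clock

Let $\langle a,b\rangle_B=a^\top Bb$, with norm $|\cdot|_B$. Lemma 1 shows that $E$ is uniformly within $O(\varepsilon)$ of
$$\mathcal E(\mu,\nu)=\frac12+\frac{\langle\bar v,\,2\nu-\mu\bar v\rangle_B}{2|\bar v|_B\,\big(|\nu|_B+|\nu-\mu\bar v|_B\big)}.$$
Define the *clock* $\Theta_k=\varepsilon\sum_{j<k}\eta_j^{\rm eff}$. We say that the *profile formula* holds on a range of $k$ if, uniformly on that range and in probability,
$$E(w(k))=\mathcal E\big(\mu_k,\ e^{-\Theta_kB}\nu_0\big)+o(1).\tag{1}$$

### 3.2 Constant Step Sizes

Let $\sigma=\operatorname{sign}(\mu_0-\mu_*)$, and write $|\mu_0-\mu_*|/\eta=k_0+p$ with $k_0$ an integer and $p\in[0,1)$.

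**Theorem 1.** *The profile formula holds over all $k\ge0$ in both of the following cases.*

*(A) **GD** with $0<\eta<2/m_2$. Here $\Theta_k=\eta\varepsilon k$ and $\mu_k=\mu_*+(1-\eta m_2)^k(\mu_0-\mu_*)+o(1)$.*

*(B) **EGD** with any constant step $\eta>0$. Here*
$$\Theta_k=(1+o(1))\,\frac{\varepsilon k}{2m_2\,p(1-p)}+o(1).$$
*From step $k_0$ on, $\mu_k$ alternates between $\mu_*+\sigma p\eta$ and $\mu_*-\sigma(1-p)\eta$, up to $o(1)$.*

In the setting of SD, with $\mu,\nu>0$, we have $\mathcal E=\min(1,\nu/(\mu\tan\theta))$. This is the small-$\varepsilon$ form of their curve. If $\tau=\nu_0/(\mu_*\tan\theta)>1$, the GD plateau has length $(1+o(1))(\log\tau)/(\eta\varepsilon)$.

**Remark 1.** The condition $n\varepsilon\to\infty$ is necessary. By Lemma 2, the slow part of the least-squares solution has nondegenerate Gaussian fluctuations of size $(n\varepsilon)^{-1/2}$. If $n\varepsilon$ stays bounded, its test error does not tend to zero in probability.

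> **Insight 1.** With a constant step, EGD moves the slow weights like GD with step $1/(2m_2p(1-p))$. The plateau still has order $1/\varepsilon$.

## 4 Main Result: EGD with a Decaying Step Size

Let $\eta_k=f(k/K)$ with $K\to\infty$. We assume that $f\in C^3[0,1]$, and that $f$ and $\psi:=-f'$ are positive on $(0,1)$. Linear, quadratic, cosine and exponential decay all qualify. Put $\eta=f(0)$, define $p$ as above, and let
$$t_1=\inf\{t:f(t)\le\eta|1-2p|\},\qquad\beta(\vartheta)=|Be^{-\vartheta B}\nu_0|,\qquad\Lambda(\Theta)=\int_0^\Theta\beta(\vartheta)\,d\vartheta,$$
with $t_1=1$ if the set is empty. Thus $\Lambda$ is arclength along the path of the slow weights, and $\Lambda(\infty)<\infty$. Let $V$ be uniform on $(0,1)$ and independent of $\mu_0$, and put $U=|1-2V|$.

**Theorem 2.** *Fix $T<1$ and $M<\infty$. In each regime below, the profile formula holds on $\{k\le TK:\Theta_k\le M\}$. Moreover, $\min(\Theta_{\lfloor tK\rfloor},M)$ converges in law, uniformly on $[0,T]$, to $\min(\Theta(t),M)$. The limit clock $\Theta$ is zero on $[0,t_1]$ and continues as follows.*

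*(A) **Square-root regime.** If $\varepsilon K^2/m_2\to\gamma\in(0,\infty)$, then*
$$\Theta'=\frac{\gamma f}4\Big(\frac1Y+\frac1{\psi-Y}\Big),\qquad Y'=\frac{\psi'}2+\frac{\gamma^2f\,\beta(\Theta)^2}8\Big(\frac1{Y^2}-\frac1{(\psi-Y)^2}\Big),\tag{2}$$
*with $Y(t_1)=V\psi(t_1)$. We have $0<Y<\psi$ while $\Theta$ is finite, and we set $\Theta=\infty$ after a blow-up.*

*(B) **Cube-root regime.** If $\varepsilon^{-1/3}\ll K\ll\varepsilon^{-1/2}$, then*
$$\Lambda(\Theta(t))=\frac12\int_{\mathcal C\cap[0,t]}\sqrt{ff''},\qquad\mathcal C=\Big\{t\ge t_1:\ \psi(t)=\min_{[t_1,t]}\psi\le U\psi(t_1)\Big\}.\tag{3}$$
*We set $\Theta=\infty$ once the right side reaches $\Lambda(\infty)$.*

*(C) **Below the cube root.** If $\varepsilon^{-2/9}\ll K\ll\varepsilon^{-1/3}$, and $f''$ stays positive on $[0,1)$ once it is positive, then $\Theta\equiv0$.*

*In (A) and (B), on the part of the stated range after time $t_1$, $\mu_k=\mu_*+o(1)$ on every second step. On the other steps, $|\mu_k-\mu_*|=f(k/K)+o(1)$.*

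The right side of (3) involves neither $\varepsilon$ nor $B$. For exponential decay it equals $\frac12\big(U\eta|1-2p|-f(t)\big)_+$.

We now turn to plateau lengths. Assume that $\nu_0$ is not a negative multiple of $\bar v$. (Otherwise $\mathcal E(\mu_*,\nu_0)=0$ already.) By Lemma 1,
$$\chi_0=\min\{\mathcal E(\mu,\nu_0):|\mu-\mu_*|\le\max(A,\eta)\}>0.$$
Fix $\chi\in(0,\chi_0)$, and let $\pi_K$ be the probability that EGD attains $E(w(k))\le\chi$ for some $k\le K$.

**Corollary 1 (Plateau lengths).** *Let $\eta_k=\eta(1-k/K)^j$ with $j\in\{0,1,2\}$. If $K\ll\varepsilon^{-1/(j+1)}$, then $\pi_K\to0$. Conversely:*

- *For $j=0$ and $K\gg\varepsilon^{-1}$, $\pi_K\to1$.*
- *For $j=1$ and $\varepsilon K^2/m_2\to\gamma$, $\liminf\pi_K$ tends to $1$ as $\gamma\to\infty$.*
- *For $j=2$ and $\varepsilon^{-1/3}\ll K\ll\varepsilon^{-1/2}$, $\liminf\pi_K\ge\mathbb P\big(\eta|1-2p|U^2>2\sqrt2\,\Lambda(\infty)\big)$. This bound tends to $1$ as $\eta\to\infty$.*

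*A large peak step is not needed for the exponent $1/3$. For any $\eta>0$, take $f(t)=\eta\big(1-L^{-1}\log(1+(e^L-1)t)\big)$ and $\varepsilon^{-1/3}\ll K\ll\varepsilon^{-1/2}$. Then $\liminf\pi_K$ tends to $1$ as $L\to\infty$.*

By comparison, GD with any steps of size at most $2/m_2$ has $\Theta_k\le2\varepsilon k/m_2$. Its slow weights do not move before $k\asymp1/\varepsilon$.

> **Insight 2.** Decay pushes one end of the fast oscillation onto the optimum. The gradient is very small there, so normalization produces a long effective step.

### 4.1 Several Outputs

A gradient of full rank does not remove the plateau at a constant step. Take $B=I$, and train $W\in\mathbb R^{q\times d}$ with $q\ge d$ on the sum of the losses $\ell$ of its rows. EGD is $W\leftarrow W-\eta\operatorname{polar}(G)$, where $G$ is the gradient matrix. Write $W(0)=[\mu_*\mathbf 1+a,\ N]$ and $\Pi=aa^\top/|a|^2$.

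**Theorem 3.** *For every $\eta>0$ and almost every $W(0)$, there is a $\bar k$, independent of $\varepsilon$, such that with probability tending to one $W(k+2)=W(k)$ for all $k\ge\bar k$. At these steps the slow weights are within $\eta+o(1)$ of $\Pi N$ in operator norm.*

*In particular, in the setting of SD, suppose that every entry of $\Pi N$ exceeds $\eta+(\mu_*+\eta)\tan\theta$. Then every output has test error $1-o(1)$, uniformly in $k\ge\bar k$.*

The last condition defines a nonempty open set of initializations. GD trains the rows separately and groks from all of them.

## 5 Concluding Remarks

On the problem that motivated it, EGD provably accelerates grokking, by an amount that the schedule determines. The square-root rate comes from the slope of the schedule and the cube-root rate from its curvature.

**Limitations and Future Work.** The results are asymptotic, with fixed $d$, one fast feature, full batches and no momentum. We do not follow the iterates after the limit clock becomes infinite, so Corollary 1 concerns hitting times. For general schedules, the lower bound in Theorem 2(C) is proved only for $K\gg\varepsilon^{-2/9}$. For the three schedules $\eta(1-k/K)^j$ it has no such restriction. Several fast features with distinct variances remain open.

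## Appendix A: Proofs

Lemmas 1–3 are stated and proved in Section A.6.

### A.1 Reduction to a Deterministic Recursion

Every sequence $\varepsilon\to0$ has a subsequence along which the limits in probability of Lemma 2 hold almost surely. We may therefore condition on the data and treat those limits as deterministic.

In the notation of that lemma, put $\delta=\varepsilon/\lambda\sim\varepsilon/m_2$ and $(a_k,b_k)=O^\top(w(k)-\hat w)$. Then
$$a_{k+1}=(1-h_k)a_k,\qquad b_{k+1}=(I-\delta h_k\hat B)b_k,\qquad\Theta_k=\delta\sum_{j<k}h_j.$$
Here $h_k=\eta\lambda$ for GD, and $h_k=\eta_k(a_k^2+\delta^2|\hat Bb_k|^2)^{-1/2}$ for EGD. We have $b_0\to\nu_0$. Also, $a_0$ is an affine function of $\mu_0$ that converges to $\mu_0-\mu_*$, so its density converges in $L^1$.

Consider an initial range of steps on which $\max_j\delta h_j\to0$. For each eigenvalue $\kappa$ of $\hat B$, we have $\prod_{j<k}(1-\delta h_j\kappa)=e^{-(1+o(1))\kappa\Theta_k}$. Hence $|b_k|$ is nonincreasing, and
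$$b_k=e^{-\Theta_kB}\nu_0+o(1)\quad\text{uniformly.}\tag{4}$$
By Lemma 1, this gives (1) whenever $a_k$ is bounded and $(\mu_k,e^{-\Theta_kB}\nu_0)$ stays away from $0$. The latter is automatic when $\Theta_k\le M$.

For EGD, put $r_k=|a_k|$ and $e_k=\eta_k-h_kr_k\in[0,\eta_k]$. Then
$$r_{k+1}=|r_k+e_k-\eta_k|,\qquad e_k\le\frac{\eta_k\delta^2|\hat Bb_k|^2}{2r_k^2},\qquad h_k\le\frac{\eta_k}{r_k}.\tag{5}$$
Both inequalities are asymptotic equalities when $r_k\gg\delta$. The recursion also gives $r_k\le\max(r_0,\eta)$.

We compare with sign descent, $a^\circ_{k+1}=a^\circ_k-\eta_k\operatorname{sign}a^\circ_k$, started at $a_0$. Its modulus satisfies $r^\circ_{k+1}=|r^\circ_k-\eta_k|$, so
$$|r_k-r_k^\circ|\le\sum_{j<k}e_j.\tag{6}$$

We discard null sets of initial conditions, such as $p\in\{0,1/2\}$. Constants $c,C>0$ may depend on the fixed parameters and on the limiting values of $\mu_0$ and $V$.

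### A.2 Proof of Theorem 1

For GD, $a_k=(1-\eta\lambda)^ka_0$, which gives the formula for $\mu_k$ uniformly in $k$. The slow weights stay away from $0$ for $k\le1/\varepsilon$, and $\mu_k=\mu_*+o(1)$ afterwards. So (4) gives (1).

For EGD, $r^\circ_k$ is bounded below, and from step $k_0$ it alternates between $p\eta+o(1)$ and $(1-p)\eta+o(1)$. As long as $\sum_{j<k}e_j\le\frac12\inf_j r^\circ_j$, (6) gives $r_k,h_k\in[c,C]$. Then $|b_k|\le Ce^{-c\delta k}$, and
$$\sum_{j\le k}e_j\le C\delta^2\sum_{j\le k}|b_j|^2=O(\delta).$$
By induction these bounds hold for all $k$. Thus $a_k$ follows sign descent up to $O(\delta)$, and $h_k$ alternates between $1/p+o(1)$ and $1/(1-p)+o(1)$. The average of these two values gives the clock. Both limiting values of $\mu_k$ are almost surely nonzero, so (1) follows. ∎

### A.3 Proof of Theorem 2

Define
$$\Delta_k=\eta_k-\eta_{k+1}=\frac{\psi(k/K)}K+O(K^{-2}),\qquad D_k=\Delta_k-\Delta_{k+2}=\frac{2f''(k/K)}{K^2}+O(K^{-3}).$$
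In all three regimes $K=O(\delta^{-1/2})$.

**Step 1: Up to time $t_1$.** If $\Delta_k\le r^\circ_k\le\eta_k$, then
$$r^\circ_{k+1}=\eta_k-r^\circ_k\le\eta_{k+1},\qquad r^\circ_{k+2}=r^\circ_k-\Delta_k.$$
Let $k_1$ be the first $k\ge k_0$ with $r^\circ_k<\Delta_k$. Between $k_0$ and $k_1$, the two parity subsequences of $r^\circ_k$ equal
$$p\eta-\tfrac12(\eta-\eta_k)+o(1)\quad\text{and}\quad(1-p)\eta-\tfrac12(\eta-\eta_k)+o(1).$$
If $t_1>T$, both stay bounded below, and Lemma 3 gives $\Theta_{\lfloor TK\rfloor}=O(\delta K)\to0$. Assume now that $t_1<T$. Then $k_1/K\to t_1$, and $k_1$ has the parity of the smaller subsequence.

Put $V_\varepsilon=r^\circ_{k_1}/\Delta_{k_1}$. Up to a set of vanishing measure, the values of $a_0$ under consideration split into intervals on which $(\sigma,k_0,k_1)$ is constant. Each has length $\Delta_{k_1}\to0$, and $V_\varepsilon$ maps it affinely onto $[0,1)$. Since the density of $a_0$ converges in $L^1$, $(\mu_0,V_\varepsilon)$ converges in law to $(\mu_0,V)$ on this event. By Skorokhod's representation theorem, we may assume almost sure convergence, with $V\notin\{0,\frac12,1\}$.

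As $\psi\ge c$ on $[t_1/3,T]$, we have $r^\circ_k\ge c(1+k_1-k)/K$ for $k\le k_1$. Hence $\delta^2\sum_{k\le k_1}(r^\circ_k)^{-2}=O(\delta^2K^2)=o(1/K)$. Lemma 3 gives
$$Kr_{k_1}\to V\psi(t_1),\qquad\Theta_{k_1}=O(\delta K\log K)\to0.$$

**Step 2: Blocks of four steps.** Suppose that $k_1\le k\le TK$ and
$$r_k+e_k\le(1-c)\Delta_k.\tag{7}$$
By (5), $r_{k+1}=\eta_k-r_k-e_k\asymp1$, and so $e_{k+1}=O(\delta^2)$. Next,
$$r_{k+2}=\Delta_k-r_k-e_k+e_{k+1}\asymp1/K,\qquad e_{k+2}=O(\delta^2K^2).$$
Therefore $r_{k+3}=\eta_{k+2}-r_{k+2}-e_{k+2}\asymp1$ and $e_{k+3}=O(\delta^2)$. One more step gives
$$r_{k+4}=|r_k+e_k-D_k-e_{k+1}-e_{k+2}+e_{k+3}|.\tag{8}$$
If also $r_k\gg\delta$, then
$$\Theta_{k+4}-\Theta_k=(1+o(1))\,\delta\eta_k\Big(\frac1{r_k}+\frac1{r_{k+2}}\Big).\tag{9}$$
On such blocks the clock increments tend to $0$, so (4) remains valid. This gives the profile formula and the description of $\mu_k$. It remains to check that these conditions persist, and to identify the clock.

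**Step 3: Part (A).** Put $Y_i=Kr_k$ for $k=k_1+4i$. Functions of time are evaluated at $k/K$.

Suppose that $Y_i$ and $\psi-Y_i$ are bounded below. Then $e_k=O(K^{-2})$, (7) holds, and $Kr_{k+2}=\psi-Y_i+o(1)$. By (4), (5), (8) and (9),
$$Y_{i+1}-Y_i=\frac1K\Big[2\psi'+\frac{\gamma^2f\beta(\Theta_k)^2}2\Big(\frac1{Y_i^2}-\frac1{(\psi-Y_i)^2}\Big)+o(1)\Big],$$
$$\Theta_{k+4}-\Theta_k=\frac1K\Big[\gamma f\Big(\frac1{Y_i}+\frac1{\psi-Y_i}\Big)+o(1)\Big].$$
This is a consistent Euler scheme for (2) with time step $4/K$. The vector field is locally Lipschitz on $\{0<Y<\psi\}$. By Grönwall's inequality, the scheme converges uniformly on each compact interval on which the solution exists.

While $\Theta\le M+1$, the factor $\beta(\Theta)$ is bounded below. Then $Y'>0$ when $Y$ is small, and $(\psi-Y)'>0$ when $\psi-Y$ is small. So the solution stays in a compact subset of the domain until $t=T$ or $\Theta=M+1$. Since clocks are nondecreasing, this proves (A).

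**Step 4: Part (B).** Write $\gamma=\delta K^2$, so that now $\gamma\to0$ and $\gamma K\to\infty$. Start the blocks at $k_1$ if $V<1/2$, and at $k_1+2$ otherwise. With $k$ the first step of block $i$, define
$$Y_i=Kr_k,\qquad\zeta_i=Y_i/\gamma,\qquad\beta_i=|\hat Bb_k|,\qquad P_i=\frac{\eta_k\beta_i^2}{2\zeta_i^2}.$$
Then $Y_0\to(1-U)\psi(t_1)/2$. Stop at the first block with $k>TK$, or $\Theta_k>M+1$, or $Y_i>2\psi/3$.

*A barrier.* By (4), $\beta_i\in[c,C]$ before stopping, provided that the earlier clock increments are $o(1)$. Choose a constant $\zeta_*>0$ so small that $\zeta_i\le2\zeta_*$ then implies $P_i\ge2\max|f''|+1$.

If $\zeta_i\ge\zeta_*$, then $r_k\ge\zeta_*\delta K\gg\delta$, $P_i$ is bounded, and $K^2e_k=P_i+o(1)$. Thus (7) holds, and $K^2e_{k+2}=O(\gamma^2)$. The clock increases by $O(1/K)$ during the block, and (8) gives
$$Y_{i+1}-Y_i=\frac{P_i-2f''+o(1)}K,\qquad\zeta_{i+1}-\zeta_i=\frac{P_i-2f''+o(1)}{\gamma K}.\tag{10}$$
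The absolute value in (8) can be dropped because the increment of $\zeta_i$ is $o(1)$. That increment is positive when $\zeta_i\le2\zeta_*$. Since $\zeta_0\to\infty$, induction shows that $\zeta_i\ge\zeta_*$ and (10) hold until stopping.

*The weak limit.* Regard $Y_i$ and $P_i$ as step functions of $t=k/K$. By (10) and compactness, we may pass to a subsequence along which:

- the stopping time tends to some $t_\dagger$;
- $Y_i$ converges uniformly to a Lipschitz function $Y\ge0$ on $[t_1,t_\dagger]$;
- $P_i$ converges weakly in $L^2$ to some $P\ge0$.

Then
$$Y(t)=\tfrac12\big(\psi(t)-U\psi(t_1)\big)+\tfrac14\int_{t_1}^tP.$$
Also $P=0$ almost everywhere on $\{Y>0\}$, because $P_i=O(\gamma^2/Y_i^2)$.

We use Skorokhod's reflection lemma (Karatzas and Shreve, 1991, Lemma 3.6.14). Let $X$ be continuous and $Y=X+\Gamma\ge0$, where $\Gamma$ is continuous, starts at $0$, is nondecreasing, and increases only on $\{Y=0\}$. The lemma states that $\Gamma$ is the running maximum of $\max(0,-X)$. Here it gives
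$$Y(t)=\tfrac12\Big(\psi(t)-\min\Big\{U\psi(t_1),\ \min_{[t_1,t]}\psi\Big\}\Big).$$
In particular $Y\le\psi/2$, so the third stopping condition is never the cause of stopping. Moreover $\{Y=0\}=\mathcal C\cap[t_1,t_\dagger]$. Since $Y'=0$ almost everywhere on this set,
$$P=2f''\,\mathbf 1_{\mathcal C}.$$

*Strong convergence.* The motion of the slow weights depends on $\sqrt{P_i}$, so we must rule out oscillation of $P_i$. Consider the bounded quantity $F_i=\eta_k\beta_i^2/(2\zeta_i)$. Its numerator changes by $O(1/K)$ per block. Hence
$$F_{i+1}-F_i=-P_i(\zeta_{i+1}-\zeta_i)+O\big((\gamma K)^{-2}+K^{-1}\big).$$
Multiply by $\gamma$, substitute (10), and sum over the $O(K)$ blocks. This yields
$$\frac1K\sum_iP_i(P_i-2f'')=O\Big(\gamma+\frac1{\gamma K}\Big)+o(1)\to0.$$
So the squared $L^2$ norm of the step function $P_i$ tends to $\int2f''P=\int P^2$. Together with weak convergence, this gives strong convergence in $L^2$. In particular $\sqrt{P_i}\to\sqrt P$ in $L^1$.

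*The clock.* By (9),
$$\beta_i(\Theta_{k+4}-\Theta_k)=\frac{\sqrt{2\eta_kP_i}+o(1)}K.$$
By (4), the sum of the left sides is, up to $o(1)$, a Riemann sum for $\Lambda(\Theta_k)$. The sum of the right sides tends, uniformly in $t$, to
$$\tfrac14\int_{t_1}^t\sqrt{2fP}=\tfrac12\int_{\mathcal C\cap[0,t]}\sqrt{ff''}.$$
This limit does not depend on the subsequence, which proves (B).

**Step 5: Part (C).** Now $\delta K^3\to0$. We first follow sign descent beyond $k_1$.

Let $k\equiv k_1\pmod2$ and $r^\circ_k<\Delta_k$. The sign of $a^\circ$ flips at step $k$ but not at step $k+1$, and $r^\circ_{k+2}=\Delta_k-r^\circ_k$. If $r^\circ_k>D_k$, then $r^\circ_{k+2}<\Delta_{k+2}$ and $r^\circ_{k+4}=r^\circ_k-D_k$, so the pattern continues. Let $k_2\ge k_1$ be the first index of this parity with $r^\circ_k\le D_k$. Then $r^\circ_{k_2+4}=D_{k_2}-r^\circ_{k_2}$.

*Before $k_2$.* The signs up to index $k_2+3$ are determined by $(\sigma,k_0,k_1)$, which takes $O(K)$ values. So for $k\le\min(k_2,TK)+4$, the number $a_0-a^\circ_k$ belongs to a deterministic list of length $O(K^2)$, indexed by $(\sigma,k_0,k_1,k)$.

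Fix $\rho>0$, and remove the values of $a_0$ within $\rho K^{-2}$ of this list. They have Lebesgue measure $O(\rho)$. On the remaining set, the integral of $\sum_k(r^\circ_k)^{-2}$ is $O(K^4/\rho)$. By Markov's inequality, outside a set of measure $O(\rho)$,
$$\min_kr^\circ_k\ge\rho K^{-2},\qquad\sum_k(r^\circ_k)^{-2}\le K^4/\rho^2.$$
The limiting probability of the excluded set tends to $0$ with $\rho$, since the density of $a_0$ converges in $L^1$. As $\delta^2K^6\to0$, Lemma 3 applies. On this range it gives $r_k=r^\circ_k+o(K^{-2})$ and $\Theta_k=O(\delta K^3)\to0$. We are done unless $k_2\le TK$.

In that case, summing $r^\circ_{k+4}=r^\circ_k-D_k$ gives $Kr^\circ_{k_2}=\frac12\big(\psi(k_2/K)\pm U\psi(t_1)\big)+o(1)$. The left side tends to $0$, so $\psi(k_2/K)\to U\psi(t_1)<\psi(t_1)$. Thus $f''$ is positive somewhere strictly before $\liminf k_2/K$. By hypothesis, $f''\ge c$ on $[k_2/K,T]$, and so $D_k\asymp K^{-2}$ there.

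*After $k_2$.* Put $\omega=\delta^2K^2+\max_k|D_{k+4}-D_k|=O(\delta^2K^2+K^{-3})$. Since $\delta^{-2/9}\ll K\ll\delta^{-1/3}$, we can choose $r_*$ with
$$\delta^{2/3}\ll r_*\ll K^{-2},\qquad\omega\ll\delta^2/r_*^2.\tag{11}$$
For $k=k_2+4i$, write $\hat r_i=r_k$ and $\hat e_i=e_k$. If $r_*\le\hat r_i=O(K^{-2})$, then $\hat e_i=O(\delta^2/r_*^2)=o(r_*)$. So (7) holds, and (8) reads
$$\hat r_{i+1}=|\tilde D_i-\hat r_i-\hat e_i|,\qquad\tilde D_i=D_k+O(\delta^2K^2).$$

We claim that, while $\Theta_k\le1$,
$$\hat r_i\ge r_*\quad\text{and}\quad\hat r_{i+1}=\tilde D_i-\hat r_i-\hat e_i\ge r_*.\tag{12}$$
For $i=0$, this follows from the comparison with $r^\circ$. Assume it for $i$. Then $\hat r_{i+1}=O(K^{-2})$, and
$$\tilde D_{i+1}-\hat r_{i+1}-\hat e_{i+1}=\hat r_i+\hat e_i-\hat e_{i+1}+O(\omega).$$
There are two cases.

- If $\hat r_i\ge2r_*$, the right side is at least $r_*$, since $\hat e_{i+1}$ and $\omega$ are $o(r_*)$.
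- If $\hat r_i<2r_*$, then $\hat e_i\ge c\eta_k\delta^2/r_*^2\gg\omega$. Also $\hat r_{i+1}\asymp K^{-2}\gg r_*$, so $\hat e_{i+1}=o(\hat e_i)$. The right side is then at least $\hat r_i$.

This proves (12). Each block adds $O(\delta/r_*)$ to the clock, for a total of $O(K\delta/r_*)=o(K\delta^{1/3})\to0$. So the restriction $\Theta_k\le1$ never binds, and (C) follows. ∎

### A.4 Proof of Corollary 1

**Lower bounds.** We have $r_k\le\max(A,\eta)+o(1)$. By the definition of $\chi_0$, it suffices to show that $\max_{k\le K}|b_k-\nu_0|\to0$ in probability.

For $j=0$, this follows from Theorem 1(B) and (4).

For $j=1$, every step is a multiple of $\eta/K$, so $a^\circ_k\in a_0+(\eta/K)\mathbb Z$. Outside a set of $a_0$ of measure $O(\rho)$, we get $r^\circ_k\ge\rho/K$ for all $k\le K$. Lemma 3 applies because $\delta^2K^4\to0$. It gives $\Theta_K=O(\delta K^2)\to0$.

For $j=2$, we extend Step 5. Here $D_k=4\eta/K^2$ is constant, so $\omega=\delta^2K^2$. Hence (11) can be met for every $K\to\infty$ with $K\ll\delta^{-1/3}$. Since $\psi(1)=0$ and $U>0$, the index $k_2$ occurs before $TK$ for some $T<1$.

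The induction (12) continues as long as $K-k\ge\sqrt K$. Indeed, on that range,
$$\eta_{k+4}\sim\eta_k,\qquad K^{-2}\ll\Delta_k\ll\eta_k,\qquad\eta_k/\Delta_k^2=O(K^2).$$
So (8) still holds, with $e_{k+1},e_{k+2},e_{k+3}=O(\delta^2K^2)$. Also $\eta_k\delta^2/r_*^2\gg\delta^2K^3\gg\omega$, as the second case requires. The remaining $O(\sqrt K)$ steps have total length $O(K^{-1/2})$.

**Upper bounds.** For $j=0$, we have $\Theta_K\to\infty$, and one of the two limiting values of $\mu_k$ is positive. The claim follows from (1).

For the other schedules, choose $M$ so that $\mathcal E(\mu_*,e^{-\vartheta B}\nu_0)\le\chi/2$ for $\vartheta\ge M-1$. Clock increments are $o(1)$, and $\mu_k=\mu_*+o(1)$ on every second step. So Theorem 2, applied with the cap $M+1$ and $T\uparrow1$, gives
$$\liminf\pi_K\ge\mathbb P(\Theta(1-)>M).$$

For $j=1$, (2) gives $\Theta'\ge\gamma f/\psi=\gamma(1-t)$. Hence $\Theta(1-)\ge\gamma(1-2p)^2/2$.

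For $j=2$, we have $\mathcal C=[t_2,1]$ with $(1-t_2)^2=U^2|1-2p|$. At $t=1$, the right side of (3) is $\eta|1-2p|U^2/(2\sqrt2)$. As $\eta\to\infty$, $p\le A/\eta\to0$.

For the logarithmic schedule, $f''=L\psi^2/\eta$, and $\psi$ is proportional to $e^{Lf/\eta}$. At $t=1$, the right side of (3) equals
$$\frac{\eta\sqrt L}3\Big(|1-2p|-\frac{\log(1/U)}L\Big)_+^{3/2}.$$
This tends to infinity almost surely as $L\to\infty$. ∎

### A.5 Proof of Theorem 3

Put $Z_k=(W(k)-\mathbf 1\hat w^\top)O$ and $S=\operatorname{diag}(1,\delta\hat B)$, where $\hat B\to I$. The update is $Z_{k+1}=Z_k-\eta\operatorname{polar}(Z_kS)$. Define
$$\bar a_0=a,\quad\bar a_{k+1}=\bar a_k-\eta\frac{\bar a_k}{|\bar a_k|},\qquad R_0=(I-\Pi)N,\quad R_{k+1}=R_k-\eta\operatorname{polar}(R_k).$$
The number $|\bar a_k|$ and the singular values of $R_k$ each evolve by $x\mapsto|x-\eta|$. Since $q\ge d$, for almost every $W(0)$ none of these $d$ numbers starts at an integer multiple of $\eta$. So they never vanish, and they all lie in $(0,\eta)$ from some step $\bar k$ on.

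We show by induction that $Z_k\to[\bar a_k,\ \Pi N+R_k]$ for each fixed $k$. This limit has full column rank. Write the polar decomposition $Z_kS=QH$, and put $J=HS^{-1}=Q^\top Z_k$. Then $J$ is bounded and $Z_k=QJ$.

Split $J$ into fast and slow blocks. Since $H=JS$ is symmetric positive definite, $J_{11}>0$, the matrix $J_{22}\hat B$ is symmetric positive definite, and $J_{21}=\delta\hat BJ_{12}^\top\to0$. So every limit point of $J$ is block upper triangular, with positive semidefinite diagonal blocks.

At such a limit point, the first column of $Z_k=QJ$ identifies the first column of $Q$. Applying $I-\Pi$ to the other columns gives the polar decomposition of $R_k$. Therefore
$$Q\to\big[\bar a_k/|\bar a_k|,\ \operatorname{polar}(R_k)\big],\qquad J_{11}\to|\bar a_k|,\qquad J_{22}\to(R_k^\top R_k)^{1/2},$$
which completes the induction.

At $k=\bar k$, the eigenvalues of $J$ thus tend to numbers in $(0,\eta)$. They are also the eigenvalues of $S^{-1/2}HS^{-1/2}$. So $H\prec\eta S$ for small $\varepsilon$. Hence $Z_{\bar k+1}S=-Q(\eta S-H)$ has polar factor $-Q$, and $Z_{\bar k+2}=Z_{\bar k}$ exactly.

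The bound on the slow weights follows from $\|R_k\|<\eta$. Under the last hypothesis of the theorem, each limiting row $(\mu,\nu)$ has $\nu>\max(0,\mu\tan\theta)$. There $\mathcal E=1$. ∎

### A.6 Auxiliary Lemmas

**Lemma 1.** *For all $w\ne0$, $|E(w)-\mathcal E(w)|\le\varepsilon|\bar v|_B^2/3$. The function $\mathcal E$ is continuous away from $0$. If $\nu\neq0$ is not a negative multiple of $\bar v$, then $\mathcal E(\mu,\nu)>0$ for every $\mu$.*

*Proof.* Put $g=z^{(1)}/\sqrt\varepsilon$. The test law of $(g,\xi)$ is proportional to
$$e^{-\varepsilon g^2/2}\,\mathbf 1\{g(g+\bar v^\top\xi)\le0\}\,dg\,N(0,B)(d\xi).$$
Let $\mathbb P_0$ be the law without the exponential factor. Under $\mathbb P_0$, the vector $\xi$ has the Gaussian law weighted by $|\bar v^\top\xi|$, and $g=-u\,\bar v^\top\xi$ with $u$ independent and uniform on $[0,1]$. The total variation distance between the two laws is at most
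$$1-\mathbb E_0e^{-\varepsilon g^2/2}\le\tfrac\varepsilon2\mathbb E_0g^2=\varepsilon|\bar v|_B^2/3.$$
An error occurs when $(\nu-\mu u\bar v)^\top\xi$ and $\bar v^\top\xi$ have the same sign. For centered jointly Gaussian variables, $\mathbb E[G_1\operatorname{sign}G_2]/\mathbb E|G_1|$ is their correlation. So the error under $\mathbb P_0$ is
$$\frac12+\frac12\int_0^1\frac{\langle\bar v,\nu-\mu u\bar v\rangle_B}{|\bar v|_B\,|\nu-\mu u\bar v|_B}\,du.$$
For $\mu\ne0$, the integral equals $(|\nu|_B-|\nu-\mu\bar v|_B)/(\mu|\bar v|_B)$. Rationalizing gives $\mathcal E$, and the case $\mu=0$ is immediate. Continuity is clear from the formula for $\mathcal E$. Finally, $\mathcal E=0$ forces the integrand to equal $-1$ almost everywhere, and letting $u\to0$ gives the last claim. ∎

**Lemma 2.** *Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$, and let $\hat w=(\hat\mu,\hat\nu)$ minimize $\ell$. As $\varepsilon\to0$ and $n\to\infty$, there is an orthogonal matrix $O$ with $O^\top\hat\Sigma O=\operatorname{diag}(\lambda,\varepsilon\hat B)$ and, in probability,*
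$$O\to I,\qquad\lambda\to m_2,\qquad\hat B\to B,\qquad\hat\mu\to\mu_*.$$
*Also $\sqrt{n\varepsilon}\,\hat\nu$ converges in law to $N(0,(1-m_1^2/m_2)B^{-1})$. In particular, $\hat\nu\to0$ in probability when $n\varepsilon\to\infty$.*

*Proof.* By the law of large numbers, the diagonal blocks of $\hat\Sigma$ are $m_2+o(1)$ and $\varepsilon(B+o(1))$, and the off-diagonal block is $o(\sqrt\varepsilon)$. The top eigenvector is therefore within $o(\sqrt\varepsilon)$ of the first basis vector. A rotation $O=I+o(\sqrt\varepsilon)$ block-diagonalizes $\hat\Sigma$, and changes the lower block by $o(\varepsilon)$.

The pair $(\hat\mu,\sqrt\varepsilon\,\hat\nu)$ is the least-squares coefficient of the label on $(z^{(1)},\xi)$, and this regression does not involve $\varepsilon$. Its population coefficient is $(\mu_*,0)$. The residual is independent of $\xi$ and has variance $1-m_1^2/m_2>0$. The central limit theorem gives the remaining claims. ∎

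**Lemma 3.** *Suppose that $r^\circ_k\ge r_*$ for $k\le k'$, and that $\delta^2\sum_{k\le k'}(r^\circ_k)^{-2}=o(r_*)$. Then $r_k=r^\circ_k+o(r_*)$ and $\delta h_k\to0$, uniformly in $k\le k'$. Moreover $\Theta_{k'}\le2\eta\delta\sum_{k<k'}1/r^\circ_k$.*

*Proof.* Suppose that $r_j\ge r^\circ_j/2$ for all $j<k$. Then $\delta h_j\le2\eta\delta/r^\circ_j=o(1)$, so $|b_j|\le|b_0|$. By (5) and (6),
$$|r_k-r^\circ_k|\le C\delta^2\sum_{j<k}(r^\circ_j)^{-2}=o(r_*).$$
Hence $r_k\ge r_k^\circ/2$, which closes the induction. The bound on the clock follows from $h_k\le\eta/r_k$. ∎
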